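# A Low-Order Lower Bound and a Nearly Matching Sieve for Latent Supervised Learning with Overlapping Gaussian Features

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Latent supervised learning seeks a hyperplane in feature space across which a regression coefficient jumps, and it lets features double as confounders. We ask what this overlap costs. Suppose that there are $p$ independent standard normal features, that $d$ of them are also confounders, that the parameters are bounded, and that the intercept jumps by $2\Delta\le 2$. All sample sizes below are up to logarithmic factors. Exhaustive search finds the hyperplane from $p/\Delta^2$ observations, whatever $d$ is. We show that estimators of low order, a standard proxy for feasible computation, need $(p+d^{3/2})/\Delta^2$ observations for a logistic binary outcome. For a Gaussian outcome of unit variance they need $\{p+d\min(d^{1/2},\Delta^{-2})\}/\Delta^2$. The class includes all U-statistics of polylogarithmic order with square-integrable kernels. A polynomial-time sieve maximum likelihood estimator is consistent at these sample sizes, uniformly in the parameters. Overlap is therefore harmless when $d\le p^{2/3}$, and for low-order estimators the exponent $2/3$ cannot be raised.

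*Some key words:* Change plane; Computational lower bound; Confounding; Cumulant; Sieve maximum likelihood; Sliced inverse regression; Subgroup analysis; U-statistic.

## 1. INTRODUCTION

A variable that helps to define a subgroup of patients often has a direct effect on the outcome too. Wei & Kosorok (2013) allow for this. In their generalized linear model, the coefficient of a covariate $Z$ changes across a hyperplane in the features $X$, and the confounders $U$ may include coordinates of $X$. To avoid searching over all hyperplanes, they maximize the likelihood over a sieve built by sliced inverse regression (Li, 1991). They state a consistency theorem in fixed dimension. Their simulations, in which $X$ and $U$ share two coordinates, show little effect of the overlap.

We study how far this insensitivity can extend. Take $Z=1$, let $X\in\mathbb R^p$ be standard normal, and let $U$ consist of its first $d$ coordinates. The linear predictor is
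$$\eta=\alpha+\delta^TX+\Delta\,\mathrm{sgn}(\omega^TX-\gamma),\tag{1}$$
where $\|\omega\|=1$ and $\delta$ is supported on the first $d$ coordinates. The parameters are bounded, and the outcome is logistic Bernoulli or Gaussian with unit variance. Put
$$n_*=\frac{p+d\,\Gamma}{\Delta^2},\qquad \Gamma=\begin{cases}d^{1/2}&\text{(Bernoulli)},\\ \min(d^{1/2},\Delta^{-2})&\text{(Gaussian)}.\end{cases}\tag{2}$$
Up to logarithmic factors, $n_*$ observations suffice for a polynomial-time sieve (Section 2) and are necessary for estimators of polylogarithmic order (Section 3). Without a restriction on the estimator, the threshold is $p/\Delta^2$.

The confounders can cancel the linear part of the step, and a step at the median has no quadratic part. Third moments may therefore be needed. They are also always enough, essentially because the quadratic $(\omega^TX-\gamma)^2$ vanishes on the hyperplane and is positive elsewhere.

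Existing change-plane theory mainly concerns global optimizers. Kang et al. (2022) derive their limit laws, and Mukherjee et al. (2021) obtain rates in growing dimension for a model without confounders. The closest computational work concerns Gaussian index models. Damian et al. (2024) show that the sample size is governed by the first nonzero Hermite moment of the index given the outcome. Damian et al. (2025) treat several indices, and Joshi et al. (2025) allow the signal to shrink with dimension. Their lower bounds are for testing. Once our Bernoulli example is in hand, the first of these papers gives a $d^{3/2}$ testing bound against polynomials for fixed $\Delta$.

We contribute the example, an estimation bound that allows arbitrary kernels, and an estimator that matches it uniformly over the two-index model (1). The Gaussian threshold does not follow from the testing theory. When $d=p$ and $\Delta=p^{-1/8}$, that theory gives $p^{5/4}$ for our example, whereas $n_*\asymp p^{3/2}$.

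The lower bound adapts the cumulant method of Schramm & Wein (2022), in the dual form of Sohn & Wein (2025), to cumulants of likelihood ratios. Related estimation bounds for additive Gaussian and tensor models are due to Tsirkas et al. (2026) and Fu & Sohn (2026). Our sieve uses third moments, as in Yin & Cook (2003). It takes unfolding and warm-started power iteration from Montanari & Richard (2014), and the removal of diagonal terms from Damian et al. (2025).

## 2. METHODOLOGY

### 2·1. *Sieve maximum likelihood estimation*

Write $H_k$ for the monic Hermite polynomials, so that $H_1(t)=t$, $H_2(t)=t^2-1$ and $H_3(t)=t^3-3t$. Let $k_n=\lceil\log_2n\rceil$. Split the sample into $k_n+5$ batches of size $n_0=\lfloor n/(k_n+5)\rfloor$, and let $\mathbb P_i$ denote the average over batch $i$.

*Step* 1. Compute $\bar y=\mathbb P_1Y$ and $\hat u=\mathbb P_1YX$. Let $F$ be the span of $\hat u$ and the first $d$ coordinate axes, let $r=\dim F$, and write $x_F$ for the projection of $x$ on $F$. Let $\mathcal Q$ be the space of polynomials of degree at most two on $F$, with the Gaussian $L^2$ norm. Define $\hat T_i:\mathcal Q\to F$ by
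$$\hat T_i\psi=\mathbb P_i\,[Y\{X_F\psi(X_F)-\nabla\psi(X_F)\}].$$

*Step* 2. Let $\Pi$ be the projection on $F\cap\hat u^\perp$. Take a leading left singular vector of $\hat M=\Pi\hat T_2\hat T_3^*\Pi$ as a candidate direction.

*Step* 3. If the outcome is Gaussian, put $R=Y-\bar y-\hat u^TX$. For each $j\in\{2,3\}$ and $k\in\{1,2\}$, define unit vectors
$$v_0\propto\mathbb P_4H_j(R)X_F,\qquad v_i\propto\hat T_{4+i}H_k(v_{i-1}^T\,\cdot\,)\quad(i=1,\ldots,k_n).$$
Add $v_{k_n}$ to the candidates.

*Step* 4. For each candidate $\hat v$, form a $1/n$-net of the parameters that have $\omega,\delta\in\mathrm{span}(\hat u,\hat v)$ and obey the bounds in Condition 3 below. The support of $\delta$ is not restricted here. Maximize the likelihood of the last batch over the union of these nets.

*Remark* 1. The sieve has $O(n^6)$ points, so the number of operations is polynomial in $n$ and $p$. The procedure does not need to know $\Delta$.

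### 2·2. *Asymptotic results*

The dimensions $0\le d\le p$ and the parameters may vary with $n$. We assume the following.

*Condition* 1. The observations are independent copies of $(X,Y)$, and $X\sim N(0,I_p)$.

*Condition* 2. Given $X$, the outcome is $N(\eta,1)$ or Bernoulli with log odds $\eta$, where $\eta$ is as in (1).

*Condition* 3. We have $0<\Delta\le1$ and $|\alpha|,|\gamma|,\|\delta\|\le K$ for a known constant $K\ge2$.

Thus $E(Y\mid X)=b'(\eta)$, where $b''$ is positive, continuous and bounded. Throughout, $t=\omega^TX$ and $\varphi$ is the standard normal density. Positive constants $c,C$ depend at most on $K$. Unmarked norms are Euclidean, operator or Gaussian $L^2$ norms.

**THEOREM 1 (CONSISTENCY).** *Under Conditions 1–3, if $n\to\infty$ and $n\ge n_*\log^4n$, the sieve estimator satisfies*
$$\|\hat\omega-\omega\|+|\hat\gamma-\gamma|+|\hat\Delta/\Delta-1|\to0\quad\text{in probability}.\tag{3}$$

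*Proof.* We show that $\omega$ is close to $\mathrm{span}(\hat u,\hat v)$ for some candidate $\hat v$, and then apply Lemma 2 in Appendix 1.

For a polynomial $\psi$ of degree at most two, Gaussian integration by parts on each side of the hyperplane gives
$$E[Y\{X\psi(X)-\nabla\psi(X)\}]=A(\psi)\delta+B(\psi)\omega,\tag{4}$$
where $A(\psi)=E\{b''(\eta)\psi\}$ and
$$B(\psi)=\varphi(\gamma)\,E[\{b'(\alpha+\delta^TX+\Delta)-b'(\alpha+\delta^TX-\Delta)\}\psi\mid t=\gamma].$$
Expanding $\psi$ in $H_0(t),H_1(t),H_2(t)$ shows that $E(\psi^2\mid t=\gamma)\le C\|\psi\|^2$. Hence $\|A\|\le C$ and $\|B\|\le C\Delta$. By Condition 3, $A(1)\ge c$ and $B(1)\ge c\Delta$.

Set $u=E(YX)=A(1)\delta+B(1)\omega$ and $\tilde B=B-B(1)A/A(1)$. The polynomial $\psi_0=(t-\gamma)^2$ has $B(\psi_0)=0$ and $A(\psi_0)\ge c$. Therefore
$$\tilde B(\psi_0)\le-c\Delta,\qquad\|\tilde B\|\le C\Delta.\tag{5}$$

By hypothesis, $n_0\Delta^2\ge c(p+d\Gamma)\log^3n$. Thus $\|\hat u-u\|+|\bar y-EY|=o(\Delta)$ on an event of probability tending to one, and we condition on a first batch in this event. Since $\delta,\hat u\in F$,
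$$\|\omega-\omega_F\|\le\|\hat u-u\|/B(1)=o(1).$$
By (4), the common mean $T$ of the operators $\hat T_i$, $i\ge2$, is given by
$$T\psi=\{A(\psi)/A(1)\}u_F+\tilde B(\psi)\omega_F.\tag{6}$$

*Suppose first that $\Gamma=d^{1/2}$.* Replacing $\omega$ by $\omega_F$ changes $\psi_0$ by $o(1)$ in norm. By (5), the norm $\beta$ of $\tilde B$ restricted to $\mathcal Q$ therefore satisfies $\beta\asymp\Delta$. Put $w=\Pi\omega$. As $\|\Pi u\|=o(\Delta)$, equation (6) gives
$$\|\Pi T\|\le C\Delta,\qquad \Pi TT^*\Pi=\beta^2ww^T+o(\Delta^2).$$

Let $\Xi_i=\hat T_i-T$. Lemma 3(ii) in Appendix 2, with $G=(\Pi T)^*$, bounds the two cross terms of $\hat M$ by $O_P\{\Delta(r/n_0)^{1/2}\log n\}$. With $G$ the identity, it gives $\|\Xi_3\|=O_P(rn_0^{-1/2}\log n)$. Conditioning on batch 3 and taking $G=\Xi_3^*$, which has rank at most $r$, then gives
$$\|\Xi_2\Xi_3^*\|=O_P(r^{3/2}n_0^{-1}\log^2n).$$
Consequently $\hat M=\beta^2ww^T+o_P(\Delta^2)$.

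The candidate from Step 2 has $\|\hat v^T\hat M\|=\|\hat M\|$, so $\|w\|(\|w\|-|\hat v^Tw|)=o_P(1)$. It follows that $\|w\|^2-(\hat v^Tw)^2=o_P(1)$. Since $\omega_F-w$ is a multiple of $\hat u$,
$$\mathrm{dist}\{\omega,\mathrm{span}(\hat u,\hat v)\}=o_P(1).\tag{7}$$

*Suppose next that the outcome is Gaussian and $\Gamma=\Delta^{-2}<d^{1/2}$.* Let $g_\gamma(t)$ be $\mathrm{sgn}(t-\gamma)$ minus its projection on $\{1,t\}$. Given $X$, the residual $R$ is $N\{\Delta g_\gamma(t)+e(X),1\}$, where $e$ is affine and $\|e\|=o(\Delta)$. Hence $E\{H_j(R)\mid X\}=(\Delta g_\gamma+e)^j$, and
$$E\{H_j(R)X_F\}=\Delta^j\{\mu_j(\gamma)\omega_F+o(1)\},\qquad\mu_j(\gamma)=E\{t\,g_\gamma(t)^j\}.$$
Integration by parts and the first four absolute normal moments give, respectively,
$$\mu_2(\gamma)=8\varphi(\gamma)\int_0^\gamma s^2\varphi(s)\,ds,\qquad\mu_3(0)=(2/\pi)^{1/2}(6/\pi-2)\ne0.$$
By continuity, $|\mu_j(\gamma)|\ge c$ for some $j\in\{2,3\}$. Also $|H_k(\gamma)|\ge1/2$ for some $k\in\{1,2\}$. We follow Step 3 for this pair.

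Put $\tau=\Delta^{-1}(r/n_0)^{1/2}\log n$, which is $o(\Delta)$. Given the earlier batches, each average in Step 3 has covariance at most $CI/n_0$. This follows from the bounded moments of $R$ for the first average and from Lemma 3(i) for the others. By Chebyshev's inequality, with probability $1-O(1/\log n)$ all their errors $\zeta$ satisfy
$$\|\zeta\|\le\tau\Delta,\qquad|\omega^T\zeta|\le\tau\Delta r^{-1/2}\le\tau\Delta^3.$$

Write $\rho_i=|\omega^Tv_i|$. The first average has length at most $C\Delta^2$, and its component along $\omega$ has size at least $c\Delta^3$. So $\rho_0\ge c\Delta$.

For $\psi=H_k(v_i^T\cdot)$ we have $A(\psi)=0$ and
$$|B(\psi)|=2\Delta\varphi(\gamma)|H_k(\gamma)|\rho_i^k\ge c\Delta\rho_i^2.$$
As long as $\rho_i\ge c\Delta$, it follows that for large $n$
$$\rho_{i+1}\ge\frac{1-o(1)}{1+C\tau/\rho_i^2}\ge\min(1/3,\,2\rho_i).$$
Since $\Delta\ge n^{-1/2}$, we obtain $\rho_{k_n-1}\ge1/3$, and the first inequality then gives $\rho_{k_n}=1-o(1)$. So (7) holds again.

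In both cases, $\delta=\{u-B(1)\omega\}/A(1)$ is within $o_P(\Delta)$ of the span in (7). The sieve thus contains a predictor $\eta^*$ with $\|\eta^*-\eta\|=o_P(\Delta)$. Its log cardinality is $O(\log n)=o(n_0\Delta^2)$. Lemma 2, applied conditionally on the earlier batches, gives (3). □

*Remark* 2. Apply Lemma 2 to the whole sample and a $1/n$-net of the whole parameter space. This shows that exhaustive search satisfies (3) whenever $n\Delta^2/(p\log n)\to\infty$, for every $d$.

## 3. LOWER BOUND

### 3·1. *The example*

Take $\alpha=\gamma=0$ and $\delta=-a\Delta\omega$, so that
$$\eta=\Delta g(t),\qquad g(t)=\mathrm{sgn}(t)-at,\qquad\omega\in\{\pm d^{-1/2}\}^d\times\{0\}^{p-d}.\tag{8}$$
For a Gaussian outcome, set $a=(2/\pi)^{1/2}$. For a Bernoulli outcome, choose $a\in(0,2)$ to solve
$$E[\,|t|\tanh\{\Delta(1-a|t|)/2\}]=0.\tag{9}$$
Such a root exists. The left side is positive at $a=0$, and at $a=2$ it is at most $\Delta/16-2\varphi(1)\Delta\tanh(1/2)<0$.

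In both cases $E(YX)=0$. Our Conditions 1–3 hold, as do Conditions 1–6 of Wei & Kosorok (2013).

*Remark* 3. In the Bernoulli example, $E(X\mid Y,v^TX)=vv^TX$ for every unit $v\perp\omega$. At the population level, slicing on $(Y,v^TX)$ therefore returns $v$. The uniform convergence to $\omega$ asserted in the proof of their Lemma 1 fails here.

*Remark* 4. For a Gaussian outcome, suppose that an estimator of $\omega$ adjusts for $U$, in the sense that adding a linear function of $U$ to $Y$ leaves it unchanged. Its law does not depend on $\delta$. It then behaves at $\delta=0$ exactly as in (8), so the tuning of $\delta$ is immaterial.

Let $Q$ be the law under which all $X_i$ and $Y_i$ are independent, with their marginal laws under (8). These marginals do not depend on $\omega$. The likelihood ratio of one observation relative to $Q$ has the form $L(\omega^TX,Y)$, and $E_Q(L\mid Y)=1$. Define
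$$w(y)=e^{y^2/50},\qquad\zeta_k(y)=(k!)^{-1/2}E\{L(t,y)H_k(t)\},\qquad\lambda_k^2=E_Q\{w(Y)\zeta_k(Y)^2\}.$$

**LEMMA 1.** *In the family (8), suppose that the outcome is Bernoulli, or that it is Gaussian and $\Delta$ is below an absolute constant $\Delta_0$. Then*
$$L^{-1}\le Cw(y)e^{t^2/100},\qquad E_QL^{-2}\le C,\qquad E_Q(L-1)^8\le C\Delta^8,\qquad\sum_{k\ge1}\lambda_k^2\le C\Delta^2.$$
*For a Bernoulli outcome, $\lambda_1=\lambda_2=0$. For a Gaussian outcome, $\lambda_1\le C\Delta^3$ and $\lambda_2\le C\Delta^4$.*

*Proof.* Since $\sum_{k\ge1}\lambda_k^2=E_Q\{w(Y)(L-1)^2\}$, the display follows from
$$L^{-1}+|L-1|/\Delta\le Cw(y)e^{t^2/100},\qquad E_Qw(Y)^8\le C.\tag{10}$$

In the Bernoulli case, $L=1+(2y-1)\tanh\{\Delta g(t)/2\}$, which satisfies (10). Equation (9) gives $\zeta_1=0$, and the oddness of $g$ gives $\zeta_2=0$.

In the Gaussian case, let $\Lambda(s)=\exp\{syg(t)-s^2g(t)^2/2\}$ and $\bar\Lambda(y)=E_t\Lambda(\Delta)$. Then $L=\Lambda(\Delta)/\bar\Lambda(y)$, and $\bar\Lambda$ is the density of $Y$ relative to $N(0,1)$. For $0\le s\le\Delta_0$ with $\Delta_0$ small, $\Lambda$, $1/\Lambda$ and the first four derivatives of $\Lambda$ are bounded in absolute value by $Ce^{(t^2+y^2)/100}$. Averaging over $t$, with Jensen's inequality for the reciprocal, bounds $\bar\Lambda$, $1/\bar\Lambda$ and $|\bar\Lambda-1|/\Delta$ by $Ce^{y^2/100}$. This proves (10).

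Finally, $\Lambda^{(j)}(0)=H_j(y)g(t)^j$. We have $E(H_1g^j)=0$ for $j\le2$ and $E(H_2g^j)=0$ for $j\le3$. Apart from $j=0$ and the cases given by parity, these identities read $E|t|-a=0$ and $-2aE|t|+2a^2=0$. Taylor's theorem now bounds $\zeta_1$ and $\zeta_2$ as required. □

### 3·2. *Estimators of low order*

An estimator has *order $D$* if it can be written as
$$f=\sum_{S\subset\{1,\ldots,n\},\,|S|\le D}f_S\{(X_i)_{i\in S},Y_1,\ldots,Y_n\},$$
with $\mathbb R^p$-valued kernels that are square integrable under the model. This is a version of the samplewise or coordinate degree of Brennan et al. (2021) and Kunisky (2024).

The class contains all U-statistics of order $D$. It also contains all polynomials of degree $D$ in the features whose coefficients are functions of the outcomes. Slice sums along a direction computed from $D-1$ given observations are a further example. The kernels may depend on $\Delta$.

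**THEOREM 2 (LOWER BOUND).** *Assume Conditions 1 and 2, with $0<\Delta\le1$ and $\omega$ uniformly distributed in the family (8). Let $1\le D\le d^{1/4}$ and $q=\max\{(D/d)^{1/2},1/\Gamma\}$. There are absolute constants $c_0,C_0>0$ such that, if*
$$n\le\frac{c_0\,d}{\Delta^2D^2q},$$
*then every estimator $f$ of order $D$ satisfies $E\|f-\omega\|^2\ge1-C_0q$.*

The estimator $f=0$ has risk one. When $q\to0$, no estimator of order $D$ improves on it asymptotically.

*Proof.* By enlarging $C_0$, we may assume that $d$ is large, that $q\le1/8$ and that Lemma 1 applies. We construct a random vector $\Psi$ with $E\|\Psi\|^2\le Cq$ such that $Ef^T\omega=Ef^T\Psi$ for every $f$ of order $D$. This suffices, because then
$$E\|f-\omega\|^2=1+E\|f-\Psi\|^2-E\|\Psi\|^2.$$

*Construction of $\Psi$.* Write $E_\omega$ for averaging over $\omega$ with the data held fixed. Let $L_i=L(\omega^TX_i,Y_i)$ and $L_S=\prod_{i\in S}L_i$. Let $\kappa_S\in\mathbb R^p$ be the joint cumulant under $E_\omega$ of $\omega$ and $(L_i)_{i\in S}$, taken coordinatewise in $\omega$. Then $\kappa_\emptyset=0$, and the moment–cumulant recursion is
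$$E_\omega(\omega L_{S'})=\sum_{S\subset S'}\kappa_S\,E_\omega L_{S'\setminus S}.\tag{11}$$

The partition formula writes a cumulant of $m+1$ functions of $\omega$ as
$$\kappa(h_0,\ldots,h_m)=\int\prod_{i=0}^mh_i(\omega^i)\,d\nu_m,\tag{12}$$
where $\nu_m$ is a signed measure that does not depend on the functions. A partition into $l$ blocks has absolute weight $(l-1)!$. The total variation of $\nu_m$ is thus at most the number of ordered partitions whose first block contains $0$, which is at most $N_m=2^mm!$.

Replacing each $L_i$ by $L_i-1$ leaves $\kappa_S$ unchanged. By (12), $\kappa_S$ therefore integrates to zero in $X_i$ under $Q$ for each $i\in S$. Define
$$\Psi=\sum_{|S|\le D}\kappa_S/L_S.$$
Its terms are square integrable by Lemma 1.

Let $h$ depend on the outcomes and on $(X_i)_{i\in S'}$, where $|S'|\le D$. Then
$$E(h^T\kappa_S/L_S)=E_QE_\omega(h^T\kappa_SL_{S^c}).$$
If some $i$ lies in $S\setminus S'$, integration over $X_i$ gives zero. Otherwise the right side equals $E_Q(h^T\kappa_SE_\omega L_{S'\setminus S})$. Summing and using (11) gives $Eh^T\Psi=Eh^T\omega$.

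The same integration shows that distinct terms of $\Psi$ are orthogonal. Hence
$$E\|\Psi\|^2=\sum_{1\le|S|\le D}E_Q(\|\kappa_S\|^2W_S),\qquad W_S=E_\omega L_S^{-1}.\tag{13}$$

*Removal of the weight $W_S$.* Fix $S$ of size $m$, and let $\mathbf U$ be the $m\times d$ matrix with rows $U_i^T$, $i\in S$. We use the bound $Q(\|\mathbf U\|>d^{1/2}+m^{1/2}+s)\le e^{-s^2/2}$ for a standard normal matrix (Davidson & Szarek, 2001). The event $\mathcal E=\{\|\mathbf U\|^2\le9d\}$ thus fails with probability at most $e^{-d/2}$.

Let $V\sim N(0,I_m)$. Since $\cosh x\le e^{x^2/2}$, on $\mathcal E$ we have
$$E_\omega e^{\|\mathbf U\omega\|^2/100}=E_VE_\omega e^{V^T\mathbf U\omega/\sqrt{50}}\le E_Ve^{9\|V\|^2/100}\le C^m.$$
Lemma 1 then gives $W_S\le C^m\prod_{i\in S}w(Y_i)$ on $\mathcal E$.

By (12), Minkowski's inequality and Lemma 1, the $L^8(Q)$ norm of $\kappa_S$ is at most $N_m(C\Delta)^m$, and the $L^2(Q)$ norm of $W_S$ is at most $C^m$. Hölder's inequality on the complement of $\mathcal E$ yields
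$$E_Q(\|\kappa_S\|^2W_S)\le C^mE_Q\Big\{\|\kappa_S\|^2\prod_{i\in S}w(Y_i)\Big\}+N_m^2(C\Delta^2)^me^{-d/8}.\tag{14}$$

*Counting the nonzero cumulants.* Put $\xi(x)=\sum_{k\ge1}\lambda_k^2x^k$. Hermite orthogonality gives
$$E_Q[w(Y)\{L(\omega^TX,Y)-1\}\{L(\omega'^TX,Y)-1\}]=\xi(\omega^T\omega').$$
For a list $I$ of indices, set $\chi_I(\omega)=\prod_{j\in I}\mathrm{sgn}(\omega_j)$, counting multiplicity. If $I$ is uniform on $\{1,\ldots,d\}^k$, then $(\omega^T\omega')^k=E_I\{\chi_I(\omega)\chi_I(\omega')\}$. Using (12) twice, we obtain
$$E_Q\Big\{\|\kappa_S\|^2\prod_{i\in S}w(Y_i)\Big\}=\sum_{k_1,\ldots,k_m\ge1}\Big(\prod_{i=1}^m\lambda_{k_i}^2\Big)E_I\,\kappa(\chi_{I_0},\ldots,\chi_{I_m})^2.\tag{15}$$
Here $I_0,I_1,\ldots,I_m$ are independent uniform lists of lengths $1,k_1,\ldots,k_m$. Let $M=1+\sum k_i$ be their total length.

The last cumulant is at most $N_m$ in absolute value. It vanishes unless both of the following hold.

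(a) Every index occurs an even number of times in all. Otherwise, flipping that coordinate of $\omega$ reverses the sign of the cumulant.

(b) The graph joining lists that share an index is connected. Otherwise, the arguments split into two independent groups.

By (a), at least $M/2$ of the $M$ entries repeat an earlier entry. By (b), at least $m$ do. Each entry is a repeat with conditional probability at most $M/d$. So (a) and (b) hold with probability at most $2^M(M/d)^{\max(m,M/2)}$.

Put $z=12D/d$, so that $z^{1/2}\le4q\le1$. If $M\le12D$, considering the cases $M\ge2m$ and $M<2m$ separately bounds this probability by
$$2^Mz^m(4q)^{M-2m}=8q\,\{z/(16q^2)\}^m\prod_{i=1}^m(8q)^{k_i}.$$
If $M>12D$, we use (a) alone. With $\omega'$ an independent copy of $\omega$, its probability is
$$E(\omega^T\omega')^M\le E(\omega^T\omega')^{12D}\le(4z)^{6D}.$$

*Summation.* Lemma 1 gives $\xi(1)\le C\Delta^2$. It also gives $\xi(8q)\le C\Delta^2q^3$, because $q\ge\Delta^2$ in the Gaussian case. Moreover $\binom nmN_m^2\le(4nD)^m$. Combining (13)–(15),
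$$E\|\Psi\|^2\le8q\sum_{m=1}^D\Big(\frac{Cn\Delta^2D^2q}{d}\Big)^m+\{(4z)^{6D}+e^{-d/8}\}\sum_{m=1}^D(Cn\Delta^2D)^m.$$
For small $c_0$, the first term is at most $8q$, and $Cn\Delta^2D\le d^{3/2}$. Since $D\le d^{1/4}$, we have $4z\le d^{-1/2}$ for large $d$. The second term is then at most $Dd^{3D/2}(d^{-3D}+e^{-d/8})\le q$. □

**COROLLARY 1.** *Assume Conditions 1–3, and let $p\to\infty$, $D\to\infty$ and $n\le n_*/D^3$. For any estimators of order $D$, the supremum of $E\|f-\omega\|^2$ over parameters with the given $\Delta$ has a positive lower limit. If $n\Delta^2/p\to0$, the same holds for unrestricted estimators.*

*Proof.* Suppose that $n\Delta^2/p\to0$. Set $\alpha$, $\gamma$ and $\delta$ to zero, and take a $1/2$-separated set of $e^{cp}$ unit vectors. The pairwise Kullback–Leibler divergences are at most $Cn\Delta^2=o(p)$. Fano's inequality gives a maximal risk of at least $1/16-o(1)$.

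Passing to subsequences, it remains to treat $n\Delta^2\ge cp$. Then eventually $\Gamma\ge cD^3$ and $n\Delta^2\le2d\Gamma/D^3$. It follows that $D\le d^{1/4}$, that $q\le D^{1/2}/\Gamma\to0$, and that $n\Delta^2D^2q/d\to0$. Theorem 2 applies. □

*Remark* 5. In the Gaussian example with small $\Delta$, we have $\lambda_1\asymp\Delta^3$, $\lambda_2=O(\Delta^4)$ and $\lambda_3\asymp\Delta$. Let $d=p$ and $\Delta=p^{-1/8}$. The testing threshold $\min_kp^{k/2}/\lambda_k^2$ is of order $p^{5/4}$. The usual sample sizes for estimation from first, second or third moments alone are $p/\lambda_1^2$, $p/\lambda_2^2$ and $p^{3/2}/\lambda_3^2$, each of order at least $p^{7/4}$. Step 3 reaches $p^{3/2}$, up to logarithms, by starting a third-moment iteration from a faint first-moment signal.

### 3·3. *Sharpness within the class*

The sieve estimator involves normalization and maximization, and we do not claim that it has low order. The next result shows that Theorem 2 is nevertheless sharp, up to logarithms, for estimators of polylogarithmic order.

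**PROPOSITION 1.** *Assume Conditions 1–3, and let $d\to\infty$ and $n\ge d\,\Gamma\Delta^{-2}\log^2d$. Some estimator of order $O(\log d)$, depending on $\Delta$, satisfies $E\|f-\omega\|^2\to0$ uniformly over the family (8).*

*Proof.* Let $k$ be the least integer with $2^k\ge\log_2(2d)$, and use $2^{k+2}$ batches of size $n_0\asymp n/\log d$. Take $F=\mathbb R^d$. As $u=0$, equations (5) and (6) give $T\psi=s\beta_0\omega$ whenever $E(\psi\mid t)=sH_2(t)$, where $\beta_0=E\{YH_3(t)\}\le-c\Delta$.

If $\Gamma=d^{1/2}$, let $f_0=\hat T(\|\cdot\|^2-d)/\beta_0$, the partial trace estimator used by Damian et al. (2024). Otherwise, let $f_0$ be a batch average of $H_3(Y)U/\{\mu_3(0)\Delta^3\}$. In either case $f_0$ is unbiased, and for large $d$ its covariance is at most $(\Gamma/d)I$.

Given independent copies $f_j,f_j'$ and a fresh batch, set
$$f_{j+1}=\hat T\psi/\beta_0,\qquad\psi(x)=(f_j^Tx)(f_j'^Tx)-f_j^Tf_j'.$$
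The conditional mean of $f_{j+1}$ is $(\omega^Tf_j)(\omega^Tf_j')\omega$. So every $f_j$ is unbiased. Its order and the number of batches it uses are both at most $2^{j+1}-1$.

Put $\varepsilon=Cd/(n_0\Delta^2)=O\{1/(\Gamma\log d)\}$. By Lemma 3(i), the covariance of $f_j$ is at most $x_j\omega\omega^T+(y_j/d)I$, where $x_0=0$, $y_0=\Gamma$ and
$$1+x_{j+1}=(1+x_j+y_j/d)^2,\qquad y_{j+1}=\varepsilon(1+x_j+y_j)^2.$$
For large $d$ we have $9\varepsilon\Gamma\le1/2$. Induction then gives, for $j\le k+1$,
$$\log(1+x_j)\le(2^{j+1}-2)d^{-1/2}=o(1),\qquad y_j\le\max(1,\,2^{1-2^j}\Gamma).$$
Thus $y_k\le1$, and the risk of $f_{k+1}$ is at most $x_{k+1}+9\varepsilon\to0$. □

## 4. DISCUSSION

The insensitivity to overlap reported by Wei & Kosorok (2013) has a definite range in model (1). Under Conditions 1–3 and up to logarithms, a polynomial-time sieve needs no more observations than exhaustive search while $d\Gamma\le p$. Beyond that point, low-order estimators need more by the factor $d\Gamma/p$. For a binary outcome the gap is present even when the jump is of constant size. For a Gaussian outcome it requires a small jump.

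The lower bound carries over to treatment interactions. Let $Z_1$ be a fair binary treatment indicator independent of $X$. Take $Z=(1,Z_1)$, and let the joint variables be the products of $Z_1$ with the first $d$ features. The predictor $\eta=Z_1\Delta g(t)$ has subgroup treatment coefficients $\pm\Delta$. The proof of Theorem 2 applies with $(Y,Z_1)$ in place of $Y$, since $L=1$ for controls. Separating a treatment–subgroup interaction from linear treatment–covariate interactions thus meets the same barrier.

Theorem 2 is unconditional for the class it treats, but for arbitrary polynomial-time procedures it is evidence of hardness rather than proof. The upper bound uses normal features with known covariance, and the logarithmic factors have not been optimized. Poisson and survival outcomes are not covered, because the bound on $1/L$ in Lemma 1 fails for them.

## APPENDIX 1

**LEMMA 2.** *Assume Conditions 1–3. Let $\mathcal G$ be a nonrandom finite set of parameters obeying the bounds in Condition 3, with no restriction on the support of $\delta$. Suppose that $1+\log|\mathcal G|=o(n_0\Delta^2)$ and that some $\theta^*\in\mathcal G$ has a predictor with $\|\eta^*-\eta\|=o(\Delta)$. Then the maximum likelihood estimator over $\mathcal G$ from $n_0$ observations satisfies (3).*

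*Proof.* Let $\ell(\theta')$ be the log likelihood ratio against the truth, and let $1-h^2(\theta')$ be the Hellinger affinity for one observation. Fix $\epsilon>0$ and put $x=\epsilon n_0\Delta^2$.

Since $b''$ is bounded, $-E\ell(\theta^*)=o(x)$. Also $E\max\{\ell(\theta^*),0\}\le Ee^{\ell(\theta^*)}=1$. Hence $\mathrm{pr}\{\ell(\theta^*)<-x\}\to0$. If $h^2(\theta')\ge\epsilon\Delta^2$, Markov's inequality applied to $e^{\ell(\theta')/2}$ gives $\mathrm{pr}\{\ell(\theta')\ge-x\}\le e^{-x/2}$. A union bound yields $h^2(\hat\theta)=o_P(\Delta^2)$.

It remains to show that $h^2(\theta')=o(\Delta^2)$ implies the convergence in (3) for nonrandom sequences. The two predictors depend on at most four linear forms, so after a rotation we may work in $\mathbb R^4$. On the ball of radius $K+1$ both predictors are bounded. Hence $h^2(\theta')\ge c\int_{\rm ball}(\eta-\eta')^2$.

Let $s_n,s_n'$ be the two sign functions. Then $s_n-(\Delta'/\Delta)s_n'\to0$ in $L^2$ of the ball, modulo affine functions. Pass to any subsequence along which both hyperplanes converge, with limiting sign functions $s,s'$. Both limiting hyperplanes cut the ball, so neither $s$ nor $s'$ is affine. Thus $\Delta'/\Delta$ tends to some $\lambda\in(0,\infty)$, and $s-\lambda s'$ is affine. As it takes finitely many values, it is constant. This forces $\lambda=1$ and $s=s'$. □

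## APPENDIX 2

**LEMMA 3.** *Assume Conditions 1–3, and fix a subspace $F$ of dimension $r$. Let $\hat T$ be computed from $n_0\le n$ observations, and put $\Xi=\hat T-E\hat T$.*

(i) *For $\psi\in\mathcal Q$, the covariance of $\hat T\psi$ is at most $C\|\psi\|^2I/n_0$.*

(ii) *If $n_0\ge r^{3/2}$ and $G$ is a fixed linear map from $F$ or $\mathcal Q$ into $\mathcal Q$, with Hilbert–Schmidt norm $\|G\|_{\rm HS}$, then*
$$E\|\Xi G\|^2\le Cn_0^{-1}(\|G\|_{\rm HS}^2+r\|G\|^2)\log^2n.$$

*Proof.* For unit $v\in F$, the polynomial $v^T(X_F\psi-\nabla\psi)$ has degree at most three and norm at most $3^{1/2}\|\psi\|$. By Gaussian hypercontractivity, its $L^{12}$ norm is at most $C\|\psi\|$. Since $EY^{12}\le C$,
$$\|Yv^T(X_F\psi-\nabla\psi)\|_{L^6}\le C\|\psi\|.\tag{A1}$$
This proves (i).

For (ii) we use the following inequality of Tropp (2016, Theorem I). If $Z=\sum S_i$ is a sum of independent centred $d_1\times d_2$ matrices and $C_*=4\{1+2\lceil\log(d_1+d_2)\rceil\}$, then
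$$(E\|Z\|^2)^{1/2}\le\{C_*\max(\|EZZ^*\|,\|EZ^*Z\|)\}^{1/2}+C_*\big(E\max_i\|S_i\|^2\big)^{1/2}.$$
Take $Z=\Xi G$, for which $C_*\le C\log n$. By (A1),
$$\|EZZ^*\|\le C\|G\|_{\rm HS}^2/n_0,\qquad\|EZ^*Z\|\le Cr\|G\|^2/n_0.$$
By (A1) and Minkowski's inequality,
$$E\max_i\|S_i\|^2\le(n_0E\|S_1\|_{\rm HS}^6)^{1/3}\le Cn_0^{-5/3}r\|G\|_{\rm HS}^2\le C\|G\|_{\rm HS}^2/n_0.$$
Substitution gives (ii). □
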